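\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cpd}[1]{[\![#1]\!]}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\spn}{span}

\title{A smaller leading exponent for tensor decomposition\\ over finite fields at subquadratic rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $T\in\F_q^{n_0\times\dots\times n_{D-1}}$ be concise, with $D\ge3$ and $R\ge n_0\ge\dots\ge n_{D-1}$. We decide whether $T$ has rank at most $R$ in time $O^*(q^{n(R-n)+O(D^2R^{5/4}n^{1/2})})$, where $n$ is either $n_0$ or $n_1$. For fixed $D$ and all sides equal to $n$, this divides the exponent of Yang's algorithm by $D-1-o(1)$, provided that $R-n=\omega(n^{3/4})$ and $R=o(n^2)$. For $D=3$, $n=n_0$, $R=\omega(n)$ and $R=o(n^2)$, a second algorithm has exponent $(\frac{q+1}{2q}+o(1))nR$. For $n\times n\times n$ tensors over $\F_2$ in that range, the leading term thus falls from $2nR$ to $\frac34nR$. Both algorithms are deterministic, work on every input, and use polynomial space.
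\end{abstract}

\section{Introduction}
Let $\F$ be a finite field with $q$ elements. A \textit{rank-$R$ canonical polyadic decomposition (CPD)} of $T\in\F^{n_0\times\dots\times n_{D-1}}$ is an expression
\[T=\sum_{0\le r<R}a_{0,r}\otimes\dots\otimes a_{D-1,r},\qquad a_{d,r}\in\F^{n_d}.\]
Its \textit{factor matrices} $A_d\in\F^{n_d\times R}$ have columns $a_{d,r}$, and we write $T=\cpd{A_0,\dots,A_{D-1}}$. The least possible $R$ is the rank $\rk(T)$. For $D=3$, rank counts the multiplications in an optimal bilinear algorithm, for example for matrix or polynomial multiplication. Computing it is NP-hard \cite{hastad}. We study the worst-case cost of exact search.

\begin{problem}\label{cpd}
On input $T$ and $R$, output a rank-$R$ CPD of $T$, or report correctly that $\rk(T)>R$.
\end{problem}

One may assume that $T$ is concise and that $R\ge n_0\ge\dots\ge n_{D-1}$ (Section \ref{prelim}). Yang \cite{yang25} solved Problem \ref{cpd} in polynomial space and time
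\begin{equation}\label{old}
O^*\big(q^{(R-n_0)\sum_{d\ge1}n_d+\min\{R,\ \sum_{d\ge2}n_d\}}\big),
\end{equation}
and gave a variant for $D=3$ that lowers the exponent by $O(R)$. The later works \cite{thesis,yang26} have the same bound \eqref{old}, and we know of no improvement to its leading term in polynomial space.

The leading term of \eqref{old} pays for $D-1$ factor matrices. Our first result pays only for the row space of one of them, plus an error term.

\begin{theorem}\label{thm:main}
Let $T\in\F^{n_0\times\dots\times n_{D-1}}$ be concise, with $D\ge3$ and $R\ge n_0\ge\dots\ge n_{D-1}$, and let $n$ be either $n_0$ or $n_1$. Then Problem \ref{cpd} can be solved deterministically in $O^*(1)$ space and time
\[O^*\big(q^{\,n(R-n)+O(D^2R^{5/4}n^{1/2})}\big).\]
\end{theorem}

For three axes, a constant fraction of one factor matrix is enough.

\begin{theorem}\label{thm:three}
Let $T\in\F^{n_0\times n_1\times n_2}$ be concise, with longest side $n\le R$, and let $\gamma:=\frac{q+1}{2q}$. Then Problem \ref{cpd} can be solved deterministically in $O^*(1)$ space and time
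\[O^*\big(q^{\,\gamma nR+O(n^2+R^{5/4}n^{1/2})}\big).\]
\end{theorem}

To compare the bounds, fix $D$ and let all sides equal $n$. The exponent in \eqref{old} is at least $(D-1)n(R-n)$. The exponent in Theorem \ref{thm:main} is $(1+o(1))n(R-n)$ whenever $R-n=\omega(n^{3/4})$ and $R=o(n^2)$. In this range it is also smaller than the exponent of meet-in-the-middle search \cite{yang25}, which needs exponential space. If moreover $R=\omega(n)$, the leading terms are as follows.
\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
method & fixed $D$ & $D=3$, $q=2$ & space\\ \hline
Yang \cite{yang25} & $(D-1)nR$ & $2nR$ & polynomial\\
meet-in-the-middle & $DnR/2$ & $1.5\,nR$ & exponential\\
Theorem \ref{thm:main} & $nR$ & $nR$ & polynomial\\
Theorem \ref{thm:three} & not applicable & $0.75\,nR$ & polynomial\\ \hline
\end{tabular}
\end{center}
For example, the tensor of $N\times N$ matrix multiplication has $n=N^2$, so the table applies to every threshold $R=\lfloor N^\alpha\rfloor$ with fixed $2<\alpha\le3$.

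The gains are asymptotic. We claim none for small instances such as $3\times3$ matrix multiplication, nor for equal sides with $R-n=O(n^{3/4})$ or $R=\Omega(n^2)$.

\subsection{Prior work}
The closest algorithmic work falls into three groups.
\begin{itemize}
\item Exhaustive search. Barbulescu, Detrey, Estibals and Zimmermann \cite{bdez} adjoin $R-n_0$ rank-1 matrices to the span of the slices and test whether the result is spanned by rank-1 matrices. Covanov \cite{covanov} prunes this search. Yang's algorithm \cite{yang25} enumerates the same objects for general $D$. Pruned searches have recently settled small maximal ranks \cite{yang26} and given the lower bound 21 for $3\times3$ matrix multiplication over $\F_2$ \cite{wang}.

\item General solvers. Aliabadi and Friedland \cite{af} treat tensor rank as a system of polynomial equations. Subexponential algorithms for bounded-width SAT were reported in 2026 (see \cite{aftereth}). We know no encoding of Problem \ref{cpd} compact enough for them to improve \eqref{old}, and we do not use them.

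\item Other regimes. Circuit reconstruction \cite{bsv,bs} addresses small rank and many axes, without optimizing constants in the exponent. Polynomial-time methods such as \cite{koiran} need nondegenerate factor matrices.
\end{itemize}

We borrow several ideas. Guessing a few rows and handling what remains through spaces of low-rank matrices is the strategy of Sun \cite{sun} and Ivanyos et al.\ \cite{imqsz} for isomorphism testing. Locating a code by means of its coordinatewise product with a known code is familiar from decoding and cryptanalysis; see \cite{randriam}. We also use the analogue of Kneser's theorem for codes, due to Mirandola and Z\'emor \cite{mz}. It is the only substantial result that we quote without proof.

\subsection{Notation}
\begin{itemize}
\item $[R]:=\{0,\dots,R-1\}$. We call $r\in[R]$ a \textit{term} of the CPD.
\item $M\times_dT$ applies the matrix $M$ along axis $d$. On a CPD, this replaces $A_d$ by $MA_d$. For row vectors $v_d$, the scalar obtained by applying each $v_d$ along axis $d$ is $T(v_0,\dots,v_{D-1})$.
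\item For $x,y\in\F^\Omega$, the coordinatewise product is $x*y$. For subspaces, $X*Y$ is the span of all $x*y$ with $x\in X$, $y\in Y$. An empty product is the span of the all-ones vector. Orthogonality refers to $\sum_rx_ry_r$.
\item $\Lambda:=R^{5/4}n^{1/2}$ is our error term.
\item $O^*$ hides factors polynomial in $\prod_dn_d$, $D$, $R$ and $q$. Constants in $O(\cdot)$ are absolute.
\end{itemize}

\section{Conciseness and linear algebra}\label{prelim}
A tensor is \textit{concise} if its slices along each axis are linearly independent. Row reduction along each axis reduces Problem \ref{cpd} to the concise case in polynomial time \cite{yang25}. In any CPD of a concise tensor, $A_d$ has rank $n_d$; in particular $R\ge n_d$.

\begin{lemma}\label{indep}
In a CPD with $\rk(T)$ terms, for each axis $c$ the tensors $\bigotimes_{e\ne c}a_{e,r}$ are linearly independent.
\end{lemma}
\begin{proof}
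Otherwise, write one of them as a combination of the others and absorb its term into their axis-$c$ factors. This gives a shorter CPD.
\end{proof}

The next lemma goes back to Flanders \cite{flanders} for large fields. Statements and arguments of this kind for small fields appear in work on analytic rank \cite{akz,lampert,mzhu}. We include a proof.

\begin{lemma}\label{lowrank}
Let $\mathcal M$ be a linear space of linear maps $X\to X'$ between finite-dimensional $\F$-spaces, with average rank $\rho$. Then there are a subspace $X^\circ\subseteq X$ of codimension $\le2\rho$ and a subspace $W\subseteq X'$ of dimension $\le2\rho$ such that $MX^\circ\subseteq W$ for all $M\in\mathcal M$.
\end{lemma}
\begin{proof}
We induct on $\dim X$. The case $\mathcal M=0$ is trivial. Otherwise take $M_0\in\mathcal M$ of rank $k>0$, and bases in which $M_0=\left[\begin{smallmatrix}I_k&0\\0&0\end{smallmatrix}\right]$. For $M\in\mathcal M$, let $M':\ker M_0\to X'/\operatorname{im}M_0$ be its lower right block.

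Choose a largest nonsingular submatrix of $M'$ and adjoin the first $k$ rows and columns. Taking a Schur complement gives, for every $x\in\F$,
\[\rk(M+xM_0)\ge\rk(M')+\rk(G+xI_k),\]
where $G$ does not depend on $x$. Eigenspaces of $G$ are independent, so the last rank averages at least $k-k/q\ge k/2$ over $x$. Averaging over $M$ as well, the space of all $M'$ has average rank at most $\rho-k/2$. Apply the induction hypothesis to it, and pull the resulting $W$ back to $X'$. The codimension and the dimension are each at most $k+2(\rho-k/2)$.
\end{proof}

For a subspace $V\subseteq\F^\Omega$, the algebra $\{h:h*V\subseteq V\}$ is spanned by the indicator vectors $1_\beta$ of the parts $\beta$ of a partition of $\Omega$ \cite[Lemma 2.7]{mz}. We call these parts the \textit{blocks} of $V$.

\begin{lemma}[{\cite[Theorem 3.3]{mz}}]\label{kneser}
If $X,Y\subseteq\F^\Omega$ are subspaces and $X*Y$ has $h$ blocks, then $\dim(X*Y)\ge\dim X+\dim Y-h$.
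\end{lemma}
The cited statement assumes $X,Y\ne0$. If either is zero, then $h=|\Omega|$ and the inequality is immediate.

\begin{lemma}\label{invertible}
Given $Q_1,\dots,Q_h\in\F^{n\times n}$, an invertible linear combination of them, if there is one, can be found by testing at most $(hq)^n$ combinations.
\end{lemma}
\begin{proof}
Test all combinations with at most $n$ nonzero coefficients. To see that this suffices, let $p(z):=\det\sum_iz_iQ_i$, and take $z$ with $p(z)\ne0$ whose support $J$ is minimal. For $I\subseteq J$, let $z_I$ agree with $z$ on $I$ and vanish elsewhere. If $|J|>n$, every monomial of $p$ misses a variable in $J$, so $\sum_{I\subseteq J}(-1)^{|J\setminus I|}p(z_I)=0$. By minimality this sum equals $p(z)$, a contradiction.
\end{proof}

\section{Algorithms}
Yang's algorithm guesses the factors of $R-n_0$ terms on all axes but one, and then completes the CPD. We guess rows of the factor matrices instead of columns. The reason is the identity
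\begin{equation}\label{eval}
T(v_0,\dots,v_{D-1})=\sum_r\prod_d(v_dA_d)_r.
\end{equation}
Once a few vectors $v_eA_e$ are known for every $e\ne d$, it gives linear equations for each row of $A_d$.

Take $D=3$, and suppose that the products of the known vectors on axes 0 and 1 span a space of dimension $u$. Then each row of $A_2$ has only $R-u$ degrees of freedom. In the worst case $u$ is small. We show that the rows of $A_1$ can then be confined to a known space of dimension about $u$, apart from some terms that we treat separately. The two matrices together therefore cost about as much as one. For more axes, Lemma \ref{kneser} makes the corresponding costs telescope.

\subsection{Improvement for any number of axes}
Theorem \ref{thm:main} rests on the following lemma, in which the side lengths need not be sorted.

\begin{lemma}\label{hint}
Let $D\ge3$, let $T=\cpd{A_0,\dots,A_{D-1}}$ be a CPD of a concise tensor with $R=\rk(T)$ terms, and suppose $R\le n^2$, where $n:=n_1$. There is a string of $O(D^2\Lambda)$ field elements, called a \emph{hint}, from which, given $T$ and $R$, one can compute the following in polynomial time.
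\begin{enumerate}[(i)]
\item A map $f:[R]\to\{0,2,3,\dots,D-1\}$, and all columns $a_{d,r}$ with $d<f(r)$ and $d\ne1$. For each $d$, these columns span a space of dimension $O(\Lambda/R)$.
\item A subspace $L\subseteq\F^R$, of dimension $\ell_1$, that contains the rows of $A_1$.
\item For each $d\ge2$ and any given $v\in\F^{1\times n_d}$, an affine space containing $(va_{d,r})_{r:f(r)<d}$. Its dimension $\ell_d$ does not depend on $v$.
\end{enumerate}
The dimensions satisfy
\begin{equation}\label{budget}
\ell_1+\dots+\ell_{D-1}\le R+28D^2\Lambda/n.
\end{equation}
\end{lemma}

The lemma accounts for every factor of term $r$ except the one on axis $f(r)$. That factor will be found at the end by linear algebra.

\begin{proof}
Set
\[s:=\lceil n^{1/2}R^{-1/4}\rceil,\quad \delta:=\lceil\sqrt R/s\rceil,\quad t:=s\delta,\quad m:=4st,\quad \eta:=R/s+2\delta t+\delta.\]
Since $n\le R\le n^2$, we have $s\le2n^{1/2}R^{-1/4}\le 2\sqrt R$, and so $\sqrt R\le t\le3\sqrt R$. It follows that
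\begin{equation}\label{params}
R/m\le\delta/2,\qquad mR=O(\Lambda),\qquad R^2/\delta=O(\Lambda),\qquad\eta\le28R/s\le28\Lambda/n.
\end{equation}

\medskip\noindent\textbf{Step 1: sort the terms into classes.}
Let $C:=\{0,\dots,D-2\}\setminus\{1\}$. For each $c\in C$, choose a subspace $N_c\subseteq\F^{n_c}$ maximizing
\[|\{r:a_{c,r}\in N_c\}|-\delta\dim N_c.\]
Comparison with the zero subspace gives $\dim N_c\le R/\delta$. Let $f(r)$ be the least $c\in C$ with $a_{c,r}\notin N_c$, or $D-1$ if there is none. Put $\Omega_c:=f^{-1}(c)$. Comparison with subspaces containing $N_c$ gives
\begin{equation}\label{sparse}
|\Gamma|\le\delta\cdot\dim\spn\{a_{c,r}\bmod N_c:r\in\Gamma\}\qquad(c\in C,\ \Gamma\subseteq\Omega_c).
\end{equation}
Steps 2--4 are carried out separately for each $c\in C$. Fix $c$ and write $\Omega:=\Omega_c$.

\medskip\noindent\textbf{Step 2: sketch the factors.}
We choose matrices $S_e\in\F^{m\times n_e}$, one for each axis, with $S_cN_c=0$, so that the vectors $b_{e,r}:=S_ea_{e,r}$ have two properties.
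\begin{enumerate}[(a)]
\item If $\Gamma\subseteq\Omega$ and $\dim\spn\{b_{c,r}:r\in\Gamma\}\le t$, then $|\Gamma|\le2\delta t$.
\item For every set $\beta$ of at most $s$ terms, the tensors $\bigotimes_{e\ne c}b_{e,r}$, $r\in\beta$, are linearly independent.
\end{enumerate}

For (a), choose $S_c$ uniformly subject to $S_cN_c=0$. If $|\Gamma|>2\delta t$, then by \eqref{sparse} some $2t$ of its vectors $a_{c,r}$ are independent modulo $N_c$. Their images form a uniform $m\times2t$ matrix. That matrix has rank $\le t$ only if it kills one of at most $q^{2t^2}$ subspaces of dimension $t$. This has probability at most $q^{2t^2-mt}\le q^{-2t^2}\le4^{-R}$. There are at most $2^R$ sets $\Gamma$, so a suitable $S_c$ exists.

For (b), let $e\ne c$. At most $(qR)^s$ nonzero vectors are combinations of at most $s$ columns of $A_e$. A uniform $S_e$ kills each with probability $q^{-m}$, and $m\ge4s\sqrt R>s(1+\log_2R)$. So some $S_e$ is injective on the span of every set of at most $s$ columns. A tensor product of injective maps is injective, and (b) follows from Lemma \ref{indep}.

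Both properties survive when rows are appended to the matrices $S_e$ with $e\ne c$.

\medskip\noindent\textbf{Step 3: enlarge the sketches.}
Let $\cA_e$ and $\cS_e$ be the row spaces of $A_e$ and $S_eA_e$, restricted to the coordinates in $\Omega$. We process axis $1$ first, and then the axes $d>\max\{c,1\}$ in increasing order. When axis $d$ is reached, let $I$ consist of $c$ and the axes already processed, and let $X$ be the $*$-product of the $\cS_e$ with $e\in I$.

Append rows to $S_d$ for as long as some row raises $\dim(X*\cS_d)$ by more than $R/m$. This happens fewer than $m$ times. Afterwards, the maps
\[X\to\F^\Omega/(X*\cS_d),\qquad x\mapsto x*a\qquad(a\in\cA_d)\]
form a linear space, and each has rank at most $R/m\le\delta/2$. Lemma \ref{lowrank} gives $X^\circ\subseteq X$, of codimension $\le\delta$, such that $X^\circ*\cA_d$ has dimension $\le\delta$ modulo $X*\cS_d$. This quotient is spanned by at most $\delta$ products $x*a$. Append rows to $S_d$ that put these vectors $a$ in $\cS_d$. Now $S_d$ has at most $3m$ rows, and with $U:=X*\cS_d$ we have
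\[\cA_d\subseteq L_{c,d}:=\{z\in\F^\Omega:X^\circ*z\subseteq U\}.\]
The space $U$ becomes the space $X$ for the next axis.

\medskip\noindent\textbf{Step 4: bound the dimensions.}
Suppose Step 3 is complete. Fix a processed axis $d$, with its $I$, $X$, $X^\circ$ and $U$. Let $Y$ be the $*$-product of the $\cS_e$ with $e\notin I\cup\{d\}$. We claim that
\begin{align}
\dim L_{c,d}&\le\dim U+\eta,\label{first}\\
\dim\big(L_{c,d}\cap(X*Y)^\perp\big)&\le\dim U-\dim X+\eta.\label{later}
\end{align}

Let $V:=X^\circ*L_{c,d}\subseteq U$, and let $h$ be its number of blocks. For each block $\beta$ we have $X^\circ*1_\beta*L_{c,d}\subseteq V\subseteq U$. Hence $L_{c,d}=\bigoplus_\beta1_\beta*L_{c,d}$. Put $\widetilde X:=\bigoplus_\beta1_\beta*X^\circ\supseteq X^\circ$. Then $\widetilde X*L_{c,d}=V$, so Lemma \ref{kneser} gives
\begin{equation}\label{usekneser}
\dim L_{c,d}\le\dim U-\dim\widetilde X+h.
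\end{equation}
The loss $h$ may be large, and we must recover most of it. Call a block $\beta$ \textit{dead} if
\[\sum_{r\in\beta}x_rz_ry_r=0\quad\text{for all }x\in X^\circ,\ z\in L_{c,d},\ y\in Y.\]
Let $h_0$ be the number of dead blocks.

For this paragraph, extend scalars to the algebraic closure of $\F$, which preserves dimensions. There $Y$ is not a finite union of proper subspaces. So a single $y\in Y$ makes the bilinear form $(x,z)\mapsto\sum_rx_rz_ry_r$ nonzero on every block that is not dead. The form is block diagonal on $\widetilde X\times L_{c,d}$, so its rank there is at least $h-h_0$. Its rank $\rho$ on $X^\circ\times L_{c,d}$ is therefore at least $h-h_0-(\dim\widetilde X-\dim X^\circ)$. With \eqref{usekneser}, this yields
\[\dim L_{c,d}-\rho\le\dim U-\dim X^\circ+h_0.\]
We have $\rho\le\dim X^\circ$. Also, $L_{c,d}\cap(X*Y)^\perp$ lies in the right kernel of the form on $X^\circ\times L_{c,d}$, which has dimension $\dim L_{c,d}-\rho$. Both \eqref{first} and \eqref{later} thus follow once we show $h_0\le R/s+2\delta t$.

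At most $R/s$ blocks have more than $s$ elements. Call the others small. For $r\in\Omega$, put
\[\theta_r:=\bigotimes_{e\in I}b_{e,r},\qquad\zeta_r:=\bigotimes_{e\notin I}b_{e,r}.\]
The space $X$ consists of the vectors $(\phi(\theta_r))_r$ for linear functionals $\phi$. The functionals that give vectors in $X^\circ$ form a subspace of codimension $\le\delta$, so their common kernel has dimension $\le\delta$. For any functional $\psi$, the vector $(\psi(\zeta_r))_r$ lies in $\cS_d*Y\subseteq L_{c,d}*Y$. Hence, for every small dead block $\beta$, the tensor
\[w_{\beta,\psi}:=\sum_{r\in\beta}\psi(\zeta_r)\theta_r\]
lies in that common kernel. Choose at most $\delta$ of these tensors that span all of them. They involve at most $s\delta=t$ terms $r$. Let $N$ be the span of the vectors $b_{c,r}$ of these terms.

Reducing axis $c$ modulo $N$ kills every $w_{\beta,\psi}$. As $\psi$ is arbitrary, each small dead block satisfies
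\[\sum_{r\in\beta}(b_{c,r}\bmod N)\otimes\bigotimes_{e\ne c}b_{e,r}=0.\]
By (b), $b_{c,r}\in N$ for all $r\in\beta$. By (a), the small dead blocks then contain at most $2\delta t$ terms in total. This proves the claim.

\medskip\noindent\textbf{Step 5: assemble the hint.}
The hint records $f$ and, for each $c\in C$:
\begin{itemize}
\item a basis of $N_c$, and the coordinates in it of each $a_{c,r}$ with $f(r)>c$;
\item the matrices $S_e$ and $S_eA_e$ of class $c$, for every axis $e$;
\item for each processed axis, at most $\delta$ linear equations that cut $X^\circ$ out of $X$.
\end{itemize}
Since $n_e\le R$, this takes $O(DR^2/\delta+D^2mR)=O(D^2\Lambda)$ field elements. It gives (i), and it determines every $L_{c,d}$ by linear algebra. For (ii), take
\[L:=\F^{\Omega_{D-1}}\oplus\bigoplus_{c\in C}L_{c,1}.\]

For (iii), take the set of vectors $z=(z_r)_{f(r)<d}$ that satisfy, for every $c\in C$ with $c<d$,
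\[z|_{\Omega_c}\in L_{c,d}\qquad\text{and}\qquad\sum_{r:f(r)\le c}z_r\prod_{e\ne d}\sigma_ea_{e,r}=T(\sigma_0,\dots,\sigma_{d-1},v,\sigma_{d+1},\dots,\sigma_{D-1}).\]
Here each $\sigma_e$ ranges over a maximal independent set of rows of the matrix $S_e$ of class $c$. The system has polynomial size, and its coefficients are known from the hint. The vector $z_r=va_{d,r}$ solves it by \eqref{eval}, because $\sigma_ca_{c,r}=0$ when $f(r)>c$. The homogeneous system does not depend on $v$.

If a homogeneous solution vanishes on all classes before $c$, then its restriction to $\Omega_c$ lies in the space bounded in \eqref{later}. So $\ell_d$ is at most the sum of these bounds over $c\in C$ with $c<d$. Now add up the contributions of one class $c$ to $\ell_1+\dots+\ell_{D-1}$, using \eqref{first} for axis 1 and \eqref{later} for the other processed axes. The sum telescopes to at most $|\Omega_c|+D\eta$. The class $\Omega_{D-1}$ contributes $|\Omega_{D-1}|$. The total is at most $R+D^2\eta$, which gives \eqref{budget} by \eqref{params}.
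\end{proof}

\begin{algorithm}[ht]
\caption{Search for a CPD with $R$ terms, where $n=n_1$}\label{alg}
\begin{algorithmic}[1]
\For{each string of hint length that decodes to data satisfying \eqref{budget}}
\State read off the columns $a_{d,r}$ with $d<f(r)$, $d\ne1$
\For{each $n$-dimensional subspace of $L$, with one basis matrix $B\in\F^{n\times R}$}
\For{each choice, row by row from the spaces in (iii), of the $a_{d,r}$ with $d\ge2$, $d>f(r)$}
\State solve $Q\times_1T=\cpd{A_0,B,A_2,\dots,A_{D-1}}$ for $Q\in\F^{n\times n}$ and the columns $a_{f(r),r}$\label{solve}
\If{some solution has $Q$ invertible}\Comment{Lemma \ref{invertible}}
\State \Return $(A_0,Q^{-1}B,A_2,\dots,A_{D-1})$
\EndIf
\EndFor
\EndFor
\EndFor
\State \Return failure
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $R>n^2$, then $nR\le\Lambda$, and it is within the time bound to enumerate $A_1,\dots,A_{D-1}$ and solve for $A_0$. So let $R\le n^2$. Exchange axes 0 and 1 if necessary, so that $n=n_1$. We still have $n_d\le n$ for $d\ge2$.

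Run Algorithm \ref{alg} for every threshold from $\max_dn_d$ to $R$, and pad the first output with zero terms. Every output is a CPD of $T$. Conversely, suppose the threshold equals $\rk(T)$, and fix a CPD of that length. By Lemma \ref{hint}, some iteration uses its hint, the row space of its $A_1$, and its columns on the other axes. In that iteration $B=QA_1$ for an invertible $Q$, so the algorithm succeeds.

It remains to bound the cost of one run; our bound increases with the threshold. There are $q^{O(D^2\Lambda)}$ strings. Listing reduced echelon forms enumerates the subspaces in at most $2^Rq^{n(\ell_1-n)}$ steps. The innermost loop has at most $\prod_{d\ge2}q^{n_d\ell_d}$ iterations. By \eqref{budget},
\[n(\ell_1-n)+\sum_{d\ge2}n_d\ell_d\le n(R-n)+28D^2\Lambda.\]
Each term in line \ref{solve} has exactly one unknown factor. That line is therefore a homogeneous linear system in at most $2R^2$ unknowns. Applying Lemma \ref{invertible} to a basis of its solutions takes at most $(2R^2q)^n=q^{O(\Lambda)}$ tests. Multiplying these counts gives the stated time. Each loop stores only its current choice, so the space is polynomial.
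\end{proof}

\subsection{Further improvement for three axes}
We now prove Theorem \ref{thm:three}. The idea is that about $\gamma n$ rows of each factor matrix nearly determine a shortest CPD, so only that many rows have to be enumerated. Throughout, $n$ is the longest side and
\[j:=\lceil\gamma n\rceil+2.\]

We first need an upper bound on rank. Bounding rank by treating slices in pairs, and bounding the rank of a pair through a normal form, are classical techniques \cite{howell,jaja}. We prove a version that suits our purpose.

\begin{lemma}\label{pairs}
Every tensor in $\F^{\mu\times n\times n}$ has rank at most $\mu j+3n$.
\end{lemma}
\begin{proof}
Let $J$ be the $n\times n$ matrix with ones just below the diagonal and zeros elsewhere. The tensor with slices $(I_n,J)$ multiplies a polynomial in $z$ of degree $<n$ by one of degree $\le1$, modulo $z^n$. Cut the first polynomial into $\lceil n/q\rceil$ pieces of at most $q$ consecutive coefficients. A piece with $k$ coefficients needs $k+1$ multiplications, by interpolation at points of $\F\cup\{\infty\}$. So this tensor has rank at most $n+\lceil n/q\rceil$.

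Next let $(G,G')$ be a uniformly random pair of matrices. The expected corank of $G$ is at most $\sum_{i<n}q^{i-n}\le1$. So a change of expected rank $\le1$, depending only on $G$, turns $G$ into an invertible matrix $\widehat G$. Then $H:=\widehat G^{-1}G'$ is uniform.

Starting from a fixed $v_1\ne0$, build a basis as follows. Take $v_{i+1}:=Hv_i$ if this lies outside $\spn\{v_1,\dots,v_i\}$, and otherwise take the first vector outside that span. Given the earlier steps, $Hv_i$ is uniform, so the second case has probability $q^{i-n}$. In this basis, $H$ differs from $J$ only in the last column and in the columns where the second case occurred. The expected number of such columns is at most 2. Hence the tensor $(G,G')$ has expected rank at most $n+\lceil n/q\rceil+3\le2j$.

Finally, group the given slices into $\lfloor\mu/2\rfloor$ pairs, and add the same random $(G,G')$ to every pair. Each pair becomes uniform, so for some $(G,G')$ the ranks of the pairs sum to at most $\mu j$. Undoing the addition costs $\rk(G)+\rk(G')\le2n$, and a leftover slice costs at most $n$.
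\end{proof}

The \textit{nullity} of a list of vectors is the dimension of the space of linear dependencies among them.

\begin{lemma}\label{compress}
Let $T=\cpd{A_0,A_1,A_2}$ have longest side $n$, where the CPD has $R=\rk(T)\ge n$ terms. There are matrices $P_d\in\F^{j\times n_d}$ such that both lists
\[(P_1a_{1,r}\otimes P_2a_{2,r})_r\qquad\text{and}\qquad(P_0a_{0,r}\otimes P_1a_{1,r})_r\]
have nullity at most $\kappa:=c_0(n+R^{4/3}n^{-2/3})$, where $c_0$ is an absolute constant.
\end{lemma}
\begin{proof}
Choose the $P_d$ uniformly and independently. By symmetry, it suffices to show that the first list has nullity $\le\kappa$ with probability at least $3/4$. Let $E$ be the span of the matrices $a_{1,r}\otimes a_{2,r}$. By Lemma \ref{indep}, $\dim E=R$, and the nullity is the dimension of
\[E_0:=\{Z\in E:P_1ZP_2^\top=0\}.\]
Put $\rho_0:=\lceil2(R+3)/j\rceil=O(R/n)$. If $\rho_0>j/2$, then $R=\Omega(n^2)$, so $R\le\kappa$ for a suitable $c_0$. Assume from now on that $\rho_0\le j/2$.

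\medskip\noindent\textbf{Step 1: use minimality.}
For subspaces $M\subseteq\F^{n_1}$ and $N\subseteq\F^{n_2}$, let $K(M,N):=M\otimes\F^{n_2}+\F^{n_1}\otimes N$. We claim that
\begin{equation}\label{minimal}
\dim(E\cap K(M,N))\le j(\dim M+\dim N)+6n.
\end{equation}
Let $\pi_1,\pi_2$ be projections with kernels $M,N$, and write
\[T=\pi_1\times_1\pi_2\times_2T+(I-\pi_1)\times_1T+\pi_1\times_1(I-\pi_2)\times_2T.\]
The axis-0 slices of the first summand lie in $(\pi_1\otimes\pi_2)E$. This space is spanned by rank-1 matrices and has dimension $R-\dim(E\cap K(M,N))$, so that dimension bounds the rank of the first summand. By Lemma \ref{pairs}, the other two have ranks at most $j\dim M+3n$ and $j\dim N+3n$. The three ranks sum to at least $R$, which gives \eqref{minimal}.

\medskip\noindent\textbf{Step 2: exclude matrices of high rank.}
Let $p(\rho)$ be the probability that $P_1ZP_2^\top=0$ for a fixed $Z$ of rank $\rho$. Factoring $Z$ shows that $p(\rho)=\Pr[GH^\top=0]$ for independent uniform $G,H\in\F^{j\times\rho}$. This equals the expectation of $q^{-j\rk(G)}$, so $p$ is nonincreasing. If $GH^\top=0$, then for one of at most $q^{\rho^2}$ subspaces $V\subseteq\F^\rho$, the rows of $G$ lie in $V$ and those of $H$ lie in $V^\perp$. Hence
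\begin{equation}\label{kill}
p(\rho)\le q^{\rho^2-j\rho}.
\end{equation}
In particular $p(\rho_0)\le q^{-R-3}$. So with probability at least $7/8$, all matrices in $E_0$ have rank below $\rho_0$. In that event, Lemma \ref{lowrank} gives $E_0\subseteq K(M,N)$ for some $M,N$ with $\dim M+\dim N\le4\rho_0$.

\medskip\noindent\textbf{Step 3: pass to a fixed subspace.}
Let $\lambda:=(nR)^{1/3}$. Independently of the $P_d$, choose $M_0,N_0$ maximizing
\[\dim(E\cap K(M_0,N_0))-\lambda(\dim M_0+\dim N_0).\]
Put $E^*:=E\cap K(M_0,N_0)$ and $\tau:=\dim M_0+\dim N_0$, so that $\tau\le R/\lambda$. In the event of Step 2, $E_0+E^*\subseteq E\cap K(M+M_0,N+N_0)$. Maximality then gives $\dim(E_0+E^*)\le\dim E^*+4\lambda\rho_0$, that is,
\begin{equation}\label{reduce}
\dim E_0\le\dim(E_0\cap E^*)+4\lambda\rho_0.
\end{equation}

\medskip\noindent\textbf{Step 4: count inside $E^*$.}
Let $Z\in E^*$ have rank $\rho$; necessarily $\rho\le\tau$. In bases that begin with bases of $M_0$ and $N_0$,
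\[Z=\begin{bmatrix}Z_{00}&Z_{01}\\Z_{10}&0\end{bmatrix},\qquad\rk(Z_{01})+\rk(Z_{10})\le\rho.\]
So $Z\in K(M',N')+M_0\otimes N_0$ for some $M'\subseteq M_0$ and $N'\subseteq N_0$ with $\dim M'+\dim N'\le\rho$. There are at most $q^{\tau^2}$ such pairs. By \eqref{minimal}, each of these spaces meets $E$ in dimension at most $j\rho+6n+\tau^2$. Hence $E^*$ contains at most $q^{j\rho+6n+2\tau^2}$ matrices of rank $\rho$.

By \eqref{kill}, the expected size of $E_0\cap E^*$ is at most $(\tau+1)q^{6n+3\tau^2}$. Markov's inequality gives $\dim(E_0\cap E^*)=O(n+\tau^2)$ with probability at least $7/8$. Both $\tau^2$ and $\lambda\rho_0$ are $O(R^{4/3}n^{-2/3})$, so \eqref{reduce} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:three}]
Permute the axes so that $n=n_1$. Since $\rk(T)\le n^2$, we may assume $R\le n^2$. As before, we try every threshold from $n$ to $R$. For a given threshold, which we again call $R$, perform the following nested search. Write $\Omega_c:=f^{-1}(c)$ for $c\in\{0,2\}$.
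\begin{enumerate}[1.]
\item Enumerate a hint satisfying \eqref{budget} and the dimension bound in Lemma \ref{hint}(i). Compute a matrix $S$ with $O(\Lambda/R)$ rows that is injective on the span of the known columns $a_{0,r}$, $r\in\Omega_2$. Enumerate $SA_0$, $P_1$ and $P_2$. There are $q^{O(\Lambda+n^2)}$ choices in all.

\item Enumerate $P_1A_1$, and the columns of $P_2A_2$ in $\Omega_0$, row by row using Lemma \ref{hint}(ii) and (iii). There are at most $q^{j(\ell_1+\ell_2)}\le q^{\gamma nR+O(\Lambda)}$ choices.

\item Enumerate the columns of $P_2A_2$ in $\Omega_2$ as solutions of the linear system
\[S\times_0P_1\times_1P_2\times_2T=\cpd{SA_0,P_1A_1,P_2A_2}.\]

\item Enumerate the solutions $A_0$ of $P_1\times_1P_2\times_2T=\cpd{A_0,P_1A_1,P_2A_2}$.

\item Enumerate the solutions $A_2$ of $P_1\times_1T=\cpd{A_0,P_1A_1,A_2}$.

\item If $T=\cpd{A_0,A_1,A_2}$ has a solution $A_1$, output this CPD.
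\end{enumerate}
The products $SA_0$, $P_1A_1$ and $P_2A_2$ here stand for the guessed matrices. In steps 3--5, the system splits into one system for each row of the unknown matrix. We abandon the branch if one of these has a solution space of dimension greater than $\kappa$.

Every output is correct by step 6. Suppose that $R=\rk(T)$. Follow the branch that agrees with a fixed CPD, its hint, and the matrices $P_1,P_2$ of Lemma \ref{compress}. The dimensions in steps 3, 4 and 5 are the nullities of
\[(Sa_{0,r}\otimes P_1a_{1,r})_{r\in\Omega_2},\qquad(P_1a_{1,r}\otimes P_2a_{2,r})_{r\in[R]},\qquad(a_{0,r}\otimes P_1a_{1,r})_{r\in[R]}.\]
The second is at most $\kappa$ by Lemma \ref{compress}. So is the third, since applying $P_0$ preserves dependencies. The first is at most the third, by the choice of $S$. This branch is therefore never abandoned, and it produces a CPD.

Steps 3--5 contribute a factor $q^{O(\kappa n)}$. Since $R\le n^2$, we have $\kappa n=O(n^2+R^{4/3}n^{1/3})=O(n^2+\Lambda)$. The total time is $O^*(q^{\gamma nR+O(n^2+\Lambda)})$, and a depth-first implementation uses polynomial space.
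\end{proof}

\section{Conclusion}
For a fixed number of axes of equal length $n$, with $R-n=\omega(n^{3/4})$ and $R=o(n^2)$, exact search for a CPD needs no larger a leading exponent than listing the row spaces of one factor matrix. For three axes, if also $R=\omega(n)$, the exponent falls by a further factor $\frac{q+1}{2q}$.

That factor comes only from Lemma \ref{pairs}, so a smaller constant there would carry over to Theorem \ref{thm:three}. Counting tensors shows that the constant in that lemma cannot be below $1/2$. We leave open whether Theorem \ref{thm:three} extends to more axes, and whether the error terms can be reduced enough to cover thresholds very close to $n$ or of order $n^2$. We have not implemented either algorithm.

\end{document}
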